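# The Exact Minimax Risk for Sparse Time-Varying Effects in Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cox models in which each covariate effect changes with time and may vanish on unknown intervals. For effects of smoothness $m>1/2$, Yang, Kang and Li bounded the squared $L_2$ error of a soft-thresholded spline estimator with $q$ basis functions by $O_p(q/n+q^{-2m})$. We obtain the exact asymptotic minimax risk over piecewise Sobolev classes, for every real $m>1/2$, and allow the smoothness to differ between effects. At time $t$, the constant involves only the information submatrix of the effects that are active at $t$ and no smoother than the one being estimated. One estimator, computed by dynamic programming, attains this constant at all smoothness levels and on all time windows. It knows neither the zero regions nor the smoothness, while the lower bound holds for estimators that know both. On piecewise Hölder classes, it attains the earlier bound at the best $q$, scaled by the length of the non-zero region, and it recovers the zero regions consistently.

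## 1 Introduction

The regression model of Cox (1972) [6] is often extended by letting its coefficients depend on time. Convergence rates are known for penalized partial likelihood [25], histogram sieves [18] and local linear fitting [5]. Xiao et al. (2016) [23] and Honda and Yabe (2016) [16] also classify entire coefficient functions as null, constant or varying.

An effect may, however, be absent during only part of the follow-up. Yang, Kang and Li (2022) [24] modelled such effects by soft-thresholding a spline with $q$ basis functions. Their Theorem 1 states that
$$\|\hat\beta-\beta\|_2^2=O_p(q/n+q^{-2m})\tag{1}$$
for piecewise Hölder effects of order $m>1/2$, and that the second term can be dropped when the truth lies in their sieve. The best $q$ depends on the unknown $m$. The bound is also the same with or without zero regions, so it does not measure what sparsity is worth. For regions of fixed length, that is a question about constants.

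Exact minimax constants originate with Pinsker (1980) [20]. They have been found for general and heteroscedastic regression [8, 10, 13], under random censorship [1], and for a conditional hazard rate [9]. Closest to our problem, Oudshoorn (1998) [19] showed that finitely many unknown jumps leave Pinsker's constant unchanged in white noise. These results concern a single curve. In varying coefficient regression, Fan and Zhang (1999) [12] obtained optimal rates under unequal smoothness, and Brooks et al. (2014) [3] proved a pointwise oracle property for local variable selection.

We show that the local minimax squared error for the effects of order $m$, with total roughness at most $L$, is asymptotically
$$\{(2m+1)L\}^{1/(2m+1)}\left\{\frac{m}{\pi(m+1)n}\sum_{j}\int_{\beta_j\text{ active}}[I_{S(t)}(t)^{-1}]_{jj}\,dt\right\}^{2m/(2m+1)}.$$
The sum runs over these effects, $I(t)$ is the Cox information, and $S(t)$ collects the effects that are active at $t$ and have order at most $m$. Thus a correlated covariate costs nothing while its effect is zero, and nothing at any time if its effect is smoother. A single estimator attains this risk, and no continuity of the baseline hazard or censoring distribution is needed.

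Several ingredients are borrowed. We begin with the histogram sieve of Murphy and Sen (1991) [18], and treat its values as regression data in the spirit of Brown et al. (2008) [4]. We apply Pinsker's weights with a polynomial correction related to that of Eubank and Speckman (1990) [11]. Selection combines Mallows' criterion [17] with a penalty per segment, as in Boysen et al. (2009) [2]. The lower bound adapts the localized priors of Golubev and Nussbaum (1990) [15]. The new steps are an expansion of the Cox estimates that tolerates rough nuisance functions, a data-driven adjustment for the other effects, and an oracle inequality valid on every window.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates the constant in an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 Model

A subject has failure time $T^u$, censoring time $T^c$ and covariates $Z\in\mathbb R^p$, with $p$ fixed. Follow-up is scaled to $[0,1]$. We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=T^u\wedge T^c\wedge1$ and $\Delta=1(T^u\le T^c\wedge1)$. Put $Y(t)=1(T\ge t)$ and $N(t)=\Delta1(T\le t)$. The hazard is
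$$\lambda(t\mid Z)=\lambda_0(t)\exp\{Z^\top\beta(t)\}.$$

Write $|J|$ for the length of an interval $J\subset[0,1]$ and $\|\cdot\|_J$ for the $L_2(J)$ norm. A function is *Hölder of order $m=d+w$ with constant $L$* on $J$, for an integer $d\ge0$ and $w\in(0,1]$, if
$$|f^{(d)}(s)-f^{(d)}(t)|\le L|s-t|^w,\qquad s,t\in J.\tag{2}$$
The class $\mathbb H$ of [24] consists of continuous functions with zero regions that satisfy (2) on each non-zero interval. We take the number of these intervals to be finite.

Exact constants are stated for Sobolev roughness. With $(\phi_\nu)_{\nu\in\mathbb Z}$ the orthonormal complex Fourier basis of $J$, define
$$|f|_{m,J}^2=\sum_\nu\left|\frac{2\pi\nu}{|J|}\right|^{2m}|\langle f,\phi_\nu\rangle|^2,\qquad Q_{m,d}(f;J)=\min_{\deg P\le d}|f-P|_{m,J}^2,$$
where $P$ ranges over polynomials. The seminorm $Q_{m,d}^{1/2}$ increases with $m$ and decreases with $d$. No periodicity is imposed. Indeed, if $m\le d$ is an integer and $f$ has a square-integrable $m$th derivative, then
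$$Q_{m,d}(f;J)\le\min_{\deg P\le d}\|(f-P)^{(m)}\|_J^2.\tag{3}$$
To see this, subtract from $f-P$ a polynomial of degree at most $m$ that makes the derivatives of orders $0,\dots,m-1$ agree at the two endpoints. This only centres the $m$th derivative, and Parseval's identity applies.

### 2.2 Estimation

All tuning depends on $n$ alone:
$$D=\lceil n^{1/2}\rceil,\quad d_n=\lceil(\log n)^{1/2}\rceil,\quad K=(\log n)^{1/5},\quad\delta=n^{-1/4}(\log n)^{1/2},\quad\rho=K^4\delta^4.$$
Note that $K\rho=\log^3n/n$. We abbreviate $Q_m=Q_{m,d_n}$.

*Initial fits.* Divide $(0,1]$ into equal bins $B_1,\dots,B_D$. Let $u_\ell=D^{1/2}1_{B_\ell}$, and let $\Pi$ denote averaging within bins. Step functions are always constant on the bins, and a *grid interval* is a union of consecutive bins. Let $\tilde\beta_\ell$ be the maximizer of smallest norm, over $|b|\le\log n$, of
$${\rm PL}_\ell(b)=\frac Dn\sum_i\int_{B_\ell}\Big\{b^\top Z_i-\log\sum_lY_l(t)e^{b^\top Z_l}\Big\}dN_i(t).$$
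Put $\hat I_\ell=-{\rm PL}_\ell''(\tilde\beta_\ell)+n^{-1}{\rm Id}$. These values define step functions $\tilde\beta$ and $\hat I$.

*Filters.* Take a grid interval $H$, an order $m\in\{1/n,2/n,\dots,n\}$ and a bandwidth $h\in\{1,1/2,\dots,1/n\}$. Let $F$ multiply the $\nu$th Fourier coefficient on $H$ by $(1-|2\pi\nu h/|H||^m)_+$. Let $P_E$ be the orthogonal projection onto $E=\{(1-F)P:\deg P\le d_n\}$. The corresponding *filter* is
$$W=P_E+(1-P_E)F.$$
The operator $1-W=(1-P_E)(1-F)$ is a contraction and annihilates polynomials of degree at most $d_n$.

*Candidates.* Fix the coordinate $j$ to be estimated. A candidate $a$ consists of grid intervals $J\subset H$, a set $S\subset\{1,\dots,p\}$ containing $j$, and two filters $W,W'$ on $H$. For a positive definite matrix step function $G$, write $G_S$ for its principal submatrix and put $c_i(G)=\mathbf e_j^\top G_S^{-1}(G_{li})_{l\in S}$. Here $\mathbf e_j$ is the $j$th unit vector. For a vector step function $x$, define
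$$\mathcal L_a(G)x=1_JW\Big\{x_j+\sum_{i\notin S}c_i(G)\,\Pi(1-W')x_i\Big\},\tag{4}$$
$${\rm df}_a(G)=\sum_\ell\big\langle\mathcal L_a(G)(u_\ell G_\ell^{-1}\mathbf e_j),u_\ell\big\rangle.$$
The fit is $\hat f_a=\mathcal L_a(\hat I)\tilde\beta$. It is computed on $H$ and reported on $J$. When $\beta_i$ is zero or very smooth, $(1-W')\tilde\beta_i$ is nearly pure noise, and (4) uses it to cancel part of the noise in $\tilde\beta_j$.

Call $a$ *admissible* if $\|(1-W')\tilde\beta_i\|_H\le K\delta$ for all $i\notin S$. Each grid interval $J$ also carries a *null* candidate, which has $\mathcal L_a=0$ and is always admissible.

*Selection.* A *tiling* of a grid interval is a set of admissible candidates whose intervals $J$ partition it. Choose a tiling of $(0,1]$ that minimizes the sum of
$${\rm Crit}(a)=\|\hat f_a-\tilde\beta_j\|_J^2+\frac2n{\rm df}_a(\hat I)+\rho+K\rho|J|\,1(a\text{ is not null}).$$
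The estimate $\hat\beta_j$ is the sum of the selected fits, truncated to $[-\log n,\log n]$. There are $O(n^8)$ candidates, and the minimization is a shortest-path problem on the $D+1$ bin endpoints.

## 3 Inference

For $k=0,1,2$, let $s_k(b,t)={\rm E}\{Y(t)Z^{\otimes k}e^{b^\top Z}\}$, and define
$$\bar z=s_1/s_0,\qquad v=s_2/s_0-\bar z^{\otimes2},\qquad I(t)=\lambda_0(t)\,(s_0v)\{\beta(t),t\}.$$
We assume the following for some unknown constant $M$.

- **C1.** $T^u$ and $T^c$ are independent given $Z$, and $\Pr(T^c\ge1\mid Z)\ge1/M$.
- **C2.** $|Z|\le M$ and ${\rm Var}(Z)\succeq M^{-1}{\rm Id}$.
- **C3.** $\lambda_0$ is measurable, and $1/M\le\lambda_0\le M$ on $[0,1]$.
- **C4.** $|\beta(t)|\le M$ and $|\beta(s)-\beta(t)|\le M|s-t|^{1/2}$ on $[0,1]$.

These conditions hold for some $M$ under the assumptions of Theorem 1 in [24]. In particular, the density condition there gives C3 and the variance bound in C2, and $m>1/2$ gives C4. Our conditions also allow discrete covariates.

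All bounds below that hold with high probability refer to one event $\Omega_n$, which has $\Pr(\Omega_n)\ge1-n^{-2}$ for $n\ge n_0$. The constants $C$ and $n_0$ depend only on $M$, $p$, and the orders and bound $L$ in the statement.

### 3.1 Asymptotic theory

Define
$$\Psi_m(Q,V)^2=\{(2m+1)Q\}^{1/(2m+1)}\left\{\frac{mV}{\pi(m+1)n}\right\}^{2m/(2m+1)}.$$
A *labelled partition* for a coordinate $j$ and an interval $U$ divides $U$ into intervals $J_1,\dots,J_k$ with labels $S_r\subset\{1,\dots,p\}$. Each label contains $j$ or is empty, and it may be empty only if $\beta_j=0$ on $J_r$. Summing over the non-empty labels, put
$$Q=\sum_rQ_m(\beta_j;J_r),\quad Q'=\sum_r\sum_{i\notin S_r}Q_{m'}(\beta_i;J_r),\quad V=\sum_r\int_{J_r}[I_{S_r}(t)^{-1}]_{jj}\,dt.$$

**Theorem 1.** *Assume C1–C4, and let $m,m'>1/2$, $L>0$ and $n\ge n_0$. On $\Omega_n$, simultaneously for all $j$, all intervals $U$ and all labelled partitions with $Q,Q'\le L$,*
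$$\|\hat\beta_j-\beta_j\|_U\le(1+C/K)\Psi_m(Q,V)+C\Psi_{m'}(Q',1)+C\big\{(k/n+n^{-(m\wedge m')})\log^3n\big\}^{1/2}.$$

The second term is zero when the effects outside $S_r$ vanish or are constant on $J_r$, and it is $o(n^{-m/(2m+1)})$ whenever $m'>m$. For $m'\ge m$, the last term is also of this smaller order as long as $k=o(n^{1/(2m+1)}/\log^3n)$. The number of zero regions may therefore grow polynomially.

We next show that the leading term is exact. Fix the following.

- A law of $(Z,T^c)$ and a pair $(\beta^*,\lambda_0^*)$ satisfying C1–C4 with $M/2$ in place of $M$. Write $I^*$ for its information.
- A partition $J_1,\dots,J_k$ of an interval $U$, and active sets $\mathcal A_r$ such that $\beta_i^*=0$ on $J_r$ for $i\notin\mathcal A_r$.
- Orders $m_1,\dots,m_p>1/2$ with $Q_{m_i,\lceil m_i\rceil}(\beta_i^*;J_r)<\infty$ for all $i,r$, and a radius $L_\mu>0$ for each distinct order $\mu$.

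Let $\mathcal N(\eta)$ consist of the pairs $(\beta,\lambda_0)$ that satisfy C3–C4, lie within uniform distance $\eta$ of $(\beta^*,\lambda_0^*)$, have $\beta_i=0$ on $J_r$ for $i\notin\mathcal A_r$, and obey
$$\sum_{i:m_i=\mu}\sum_rQ_{\mu,\lceil\mu\rceil}(\beta_i-\beta_i^*;J_r)\le L_\mu\quad\text{for every }\mu.\tag{5}$$
For any one of the orders, say $m$, put $S_r=\{i\in\mathcal A_r:m_i\le m\}$ and
$$V_m=\sum_r\sum_{j\in\mathcal A_r:\,m_j=m}\int_{J_r}[I^*_{S_r}(t)^{-1}]_{jj}\,dt,\qquad
\mathcal E_n(\check\beta,\eta)=\sup_{\mathcal N(\eta)}{\rm E}\sum_{j:m_j=m}\|\check\beta_j-\beta_j\|_U^2.$$

**Theorem 2.** *Suppose $V_m>0$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\frac{\mathcal E_n(\check\beta,\eta)}{\Psi_m(L_m,V_m)^2}\ge1,$$
*where the estimators $\check\beta$ may depend on everything that defines $\mathcal N(\eta)$. The estimator of Section 2.2 satisfies*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\frac{\mathcal E_n(\hat\beta,\eta)}{\Psi_m(L_m,V_m)^2}=1.$$
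*For integer $\mu$, the roughness in (5) may be replaced by $\|(\beta_i-\beta_i^*)^{(\mu)}\|_{J_r}^2$.*

With equal orders and $U=[0,1]$, this is the exact risk for the loss in (1). With distinct orders, it gives the exact risk of each effect separately.

**Theorem 3.** *Assume C1–C4 and $n\ge n_0$. Suppose $U$ splits into $k$ intervals, on each of which $\beta_j$ either vanishes or is Hölder of order $m>1/2$ with constant $L$. Let $\sigma$ be the total length of the intervals of the second kind. On $\Omega_n$,*
$$\|\hat\beta_j-\beta_j\|_U^2\le C\{\sigma n^{-2m/(2m+1)}+k\log^3n/n\}.$$

Since $\min_q(q/n+q^{-2m})\asymp n^{-2m/(2m+1)}$, Theorem 3 gives (1) on $\mathbb H$ for every choice of $q$ at once. The other effects need only satisfy C4. When $w=1$, Theorem 1 and (16) below improve this to $\|\hat\beta-\beta\|_2^2=o_p(n^{-2m/(2m+1)})$ at every fixed $\beta\in\mathbb H^p$.

### 3.2 Detection of zero-effect regions

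**Theorem 4.** *Assume C1–C4 and $n\ge n_0$. On $\Omega_n$, every interval $U$ on which $\beta_j=0$ satisfies*
$$\|\hat\beta_j\|_U^2\le C\log^3n/n,\qquad|\{t\in U:\hat\beta_j(t)\ne0\}|\le C/K.$$
*For a fixed $\beta$ with $\beta_j\in\mathbb H$, the Lebesgue measure of $\{\hat\beta_j=0\}\,\triangle\,\{\beta_j=0\}$ tends to zero in probability.*

In particular, the estimation-based true positive and true negative ratios examined numerically in [24], when measured by length, both tend to one for this estimator.

## 4 An Example

Take $p=2$, $\beta^*=0$, no censoring before time 1, and $T^u$ uniform on $[0,2]$. Let the covariates have variance 2 and correlation $1/2$. Then $I^*(t)$ has unit diagonal and off-diagonal entry $1/2$. For $m_1=2$ and a fixed radius, Theorem 2 makes the minimax risk for $\beta_1$ proportional to $V_2^{4/5}$.

| Active region of $\beta_1$ | $\beta_2$ on that region | $V_2$ | Relative risk |
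|---|---|---|---|
| $[0,1]$ | active and rougher | $4/3$ | 1 |
| $[0,1]$ | smoother or zero | $1$ | 0.79 |
| $[0,1/2]$ | active and rougher | $2/3$ | 0.57 |
| $[0,1/2]$ | smoother or zero | $1/2$ | 0.46 |

The rate is $n^{-4/5}$ in every row, so an order bound cannot distinguish these cases. The same estimator attains all four constants.

## 5 Discussion

We have determined the exact first-order risk of estimating sparse time-varying effects, and shown that not knowing the zero regions or the smoothness does not increase it. The results concern a new estimator and make no efficiency claim for soft-thresholded splines. The tuning was chosen for the proofs, the factor $1+C/K$ approaches one slowly, and we have not studied finite-sample performance.

In one case our bound can be weaker than that of [24]. A member of their sieve is piecewise polynomial with $k=O(q)$ pieces, and Theorem 1 then gives squared error $O_p(k\log^3n/n)$, against their $O_p(q/n)$. For fixed $q$, the logarithm can be removed by reporting a root-$n$ consistent competitor whenever it lies within $n^{-1/2}\log^2n$ of $\hat\beta$ in $L_2$. This change is too small to affect Theorem 2.

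## Appendix

Throughout, $n$ is large and $c,C$ are positive constants. A bound holds *with high probability* if its constant can be chosen to make the failure probability smaller than any prescribed power of $1/n$. We use polynomially many such bounds, and $\Omega_n$ is the event that all of them hold.

By C1–C4, $\Pr(T\ge t\mid Z)\ge c$. For $|b|\le M+1$, it follows that $c\le s_0\le C$ and
$$x^\top v(b,t)x=\min_y{\rm E}\{Y(t)e^{b^\top Z}(x^\top Z-y)^2\}/s_0(b,t)\ge c|x|^2.$$
On this range $\partial\bar z/\partial b=v$, and $s_0$ and $v$ are Lipschitz in $b$, uniformly in $t$. The eigenvalues of $I$ and of $\bar I=\Pi I$ lie in $[c,C]$.

Let $\mathcal M_i$ be the martingale of $N_i$, and write $\bar z(t)=\bar z\{\beta(t),t\}$. Define step functions through their values on $B_\ell$:
$$\bar\beta_\ell=\frac{\int_{B_\ell}\beta\lambda_0}{\int_{B_\ell}\lambda_0},\qquad
\xi_{i\ell}=D\bar I_\ell^{-1}\int_{B_\ell}\{Z_i-\bar z(t)\}\,d\mathcal M_i(t),\qquad\varepsilon=\frac1n\sum_i\xi_i.$$
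The $\xi_i$ are independent, identically distributed and centred. By the martingale isometry, the vectors $\langle\xi_i,u_\ell\rangle$ are uncorrelated over $\ell$, with covariance $\bar I_\ell^{-1}$. Each $N_i$ has at most one jump, so $\|\xi_i\|_2^2\le CD$. Subscripts $j$ and $i$ on $\varepsilon$, $\bar\beta$ and $\tilde\beta$ denote coordinates, and $\ell$ denotes a bin.

**Lemma 1.** *With high probability, $\tilde\beta=\bar\beta+\varepsilon+R$, where $\|R\|_2\le C\delta^2$, and*
$$\max_\ell\big(|\tilde\beta_\ell-\bar\beta_\ell|+\|\hat I_\ell-\bar I_\ell\|\big)\le C\delta.$$

*Proof.* Let $\hat s_k,\hat z,\hat v$ be the sample versions of $s_k,\bar z,v$. With high probability,
$$\sup_{|b|\le M+1,\ t\le1}\big(|\hat s_k-s_k|+|\hat z-\bar z|+\|\hat v-v\|\big)\le C(\log n/n)^{1/2}\le C\delta^2.\tag{6}$$
Indeed, take a $1/n$-net in $b$. For each $b$, the positive and negative parts of each entry of the summand are monotone in $t$, so $O(n)$ brackets of mean width $1/n$ cover them. Hoeffding's inequality and a union bound give (6).

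By Bernstein's inequality, $|\varepsilon_\ell|\le C\delta$ with high probability. Likewise, for each deterministic bounded $g$ used below,
$$\Big|\frac Dn\sum_i\int_{B_\ell}g\,dN_i-D\int_{B_\ell}g(t)s_0\{\beta(t),t\}\lambda_0(t)\,dt\Big|\le C\delta\sup_{B_\ell}|g|.\tag{7}$$
Take $g=1$ and $g=v\{\beta(t),t\}$, and use $|\beta(t)-\bar\beta_\ell|\le MD^{-1/2}$ on $B_\ell$. This yields
$$\|{\rm PL}_\ell''(b)+\bar I_\ell\|\le C(\delta+|b-\bar\beta_\ell|),\qquad|b-\bar\beta_\ell|\le1.\tag{8}$$

By (6), the score ${\rm PL}_\ell'(\bar\beta_\ell)$ equals
$$\frac Dn\sum_i\int_{B_\ell}\{Z_i-\bar z(t)\}dN_i+\frac Dn\sum_i\int_{B_\ell}\{\bar z(t)-\bar z(\bar\beta_\ell,t)\}dN_i+O(\delta^2).$$
The compensator of the first term is $D\int_{B_\ell}(\hat s_1-\bar z\hat s_0)\{\beta(t),t\}\lambda_0\,dt=O(\delta^2)$. That term is therefore $\bar I_\ell\varepsilon_\ell+O(\delta^2)$. The second integrand is $O(D^{-1/2})$. By (7) and Taylor's formula, the second term is $\chi_\ell+O(\delta^2)$, where
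$$\chi_\ell=D\int_{B_\ell}\Gamma(t)\{\beta(t)-\bar\beta_\ell\}\lambda_0(t)\,dt,\qquad\Gamma(t)=(s_0v)\{\beta(t),t\}.$$
The oscillation of $\Gamma$ on $B_\ell$ is at most $C(D^{-1/2}+\pi_\ell)$, with $\pi_\ell=\Pr(T\in B_\ell)$. Since $\int_{B_\ell}(\beta-\bar\beta_\ell)\lambda_0=0$,
$$|\chi_\ell|\le C(D^{-1}+D^{-1/2}\pi_\ell).$$
As $\sum_\ell\pi_\ell\le1$, we have $\max_\ell|\chi_\ell|\le C\delta$ and $\|\chi\|_2\le C/D$.

The score at $\bar\beta_\ell$ is thus $O(\delta)$. Concavity and (8) put the unique maximizer within $C\delta$ of $\bar\beta_\ell$, and (8) then bounds $\hat I_\ell-\bar I_\ell$. Expanding the score equation gives $\tilde\beta_\ell-\bar\beta_\ell=\varepsilon_\ell+\bar I_\ell^{-1}\chi_\ell+O(\delta^2)$. ∎

For a candidate $a$, define the deterministic quantities
$$\mathcal L_a=\mathcal L_a(\bar I),\qquad b_a=\mathcal L_a\bar\beta-1_J\bar\beta_j,\qquad\mathcal R(a)=\|b_a\|_2^2+{\rm E}\|\mathcal L_a\varepsilon\|_2^2.$$

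**Lemma 2.** *With high probability, for every admissible $a$, each of*
$$\|\hat f_a-\bar\beta_j\|_J^2\qquad\text{and}\qquad\|\hat f_a-\tilde\beta_j\|_J^2+\frac2n{\rm df}_a(\hat I)-\|\tilde\beta_j-\bar\beta_j\|_J^2$$
*differs from $\mathcal R(a)$ by at most $\mathcal R(a)/K+\rho/4$.*

*Proof.* Let $g$ be a deterministic function, and let $A$ be a deterministic operator on step functions with $\|A\|\le C$. We claim that, with high probability,
$$|\langle g,\varepsilon\rangle|\le C\|g\|_2\sqrt{\frac{\log n}n},\qquad
|\langle\varepsilon,A\varepsilon\rangle-{\rm E}\langle\varepsilon,A\varepsilon\rangle|\le C\frac{\|A\|_{\rm HS}\sqrt{\log n}+\log n}n,\tag{9}$$
where HS denotes the Hilbert–Schmidt norm. The first bound is Bernstein's inequality.

For the second, we use Theorem 3.3 of Giné et al. (2000) [14], together with decoupling [7]. For a bounded symmetric kernel $f$ with ${\rm E}f(y,\xi_1)=0$ and for $x\ge1$, it states that, with probability at least $1-Ce^{-x}$,
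$$\Big|\sum_{i\ne l}f(\xi_i,\xi_l)\Big|\le C\Big[n\|f\|_{L_2}x^{1/2}+n\|f\|_{\rm op}x+\{n\sup_y{\rm E}f(y,\xi_1)^2\}^{1/2}x^{3/2}+\|f\|_\infty x^2\Big].$$
Here $\|f\|_{\rm op}$ is the norm of the integral operator with kernel $f$ on $L_2$ of the law of $\xi_1$. Symmetrize $A$ and take $f(y,y')=\langle y,Ay'\rangle$. Then $\|f\|_{L_2}\le C\|A\|_{\rm HS}$ and $\|f\|_{\rm op}\le C$, while $\sup_y{\rm E}f(y,\xi_1)^2$ and $\|f\|_\infty$ are at most $CD$. By Hoeffding's inequality, the centred diagonal sum is at most $CD(nx)^{1/2}$ with probability at least $1-2e^{-x}$. Taking $x=C\log n$ and dividing by $n^2$ proves (9).

Put $\gamma=K\delta^2$ and $A_a=1_JW\Pi$, with $A_a=0$ for a null candidate. By (4), $\mathcal L_a$ is $A_a$ composed with a bounded operator, and its restriction to coordinate $j$ is $A_a$. Since ${\rm Cov}(\varepsilon)\succeq cn^{-1}{\rm Id}$ on step functions,
$$\|A_a\|_{\rm HS}^2\le\|\mathcal L_a\|_{\rm HS}^2\le Cn\mathcal R(a).\tag{10}$$
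Lemma 1 gives $\|c_i(\hat I)-c_i(\bar I)\|_\infty\le C\delta$. For admissible $a$, it follows that
$$\hat f_a-1_J\bar\beta_j=b_a+\mathcal L_a\varepsilon+A_ar_a,\qquad\|r_a\|_2\le C\gamma.\tag{11}$$

Write $\approx$ for equality up to $C\{\gamma\mathcal R(a)^{1/2}+\gamma^2\}$. Applying (9) and (10) to every candidate, admissible or not, gives
$$\|b_a+\mathcal L_a\varepsilon\|_2^2\approx\mathcal R(a),\qquad\langle b_a,\varepsilon_j\rangle\approx0,\qquad\langle\mathcal L_a\varepsilon,\varepsilon_j\rangle\approx{\rm df}_a(\bar I)/n,$$
and also $\|A_a^*\varepsilon_j\|_2\le C\{\mathcal R(a)^{1/2}+\gamma\}$. The last bound implies $\langle A_ar_a,\varepsilon_j\rangle\approx0$. Hence, by (11) and $\|R\|_2\le C\gamma$,
$$\|\hat f_a-\bar\beta_j\|_J^2\approx\mathcal R(a),\qquad\langle\hat f_a-1_J\bar\beta_j,\tilde\beta_j-\bar\beta_j\rangle\approx{\rm df}_a(\bar I)/n.$$

Next, ${\rm df}_a(\hat I)-{\rm df}_a(\bar I)={\rm tr}(\Pi A_a\Lambda)$ for an operator $\Lambda$ on the $D$-dimensional space of scalar step functions, with $\|\Lambda\|\le C\delta$. By (10),
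$$|{\rm df}_a(\hat I)-{\rm df}_a(\bar I)|/n\le C\delta D^{1/2}\|A_a\|_{\rm HS}/n\le C\gamma\mathcal R(a)^{1/2}.$$
Expanding $\|\hat f_a-\tilde\beta_j\|_J^2$ about $\bar\beta_j$ shows that the second quantity in the lemma is also $\approx\mathcal R(a)$. Finally, $\gamma^2=\rho/K^2$, so the error is at most $\mathcal R(a)/K+C\rho/K$. ∎

Let ${\rm len}(\mathcal T)$ be the total length of the non-null intervals of a tiling $\mathcal T$.

**Lemma 3.** *On $\Omega_n$, for every grid interval $U$ and every tiling $\mathcal T$ of $U$,*
$$\|\hat\beta_j-\bar\beta_j\|_U^2+K\rho\,|\{t\in U:\hat\beta_j(t)\ne0\}|\le(1+C/K)\sum_{a\in\mathcal T}\mathcal R(a)+C\rho\{\#\mathcal T+K\,{\rm len}(\mathcal T)\}.$$

*Proof.* Cut the selected tiling at the endpoints of $U$, keeping $H,S,W,W'$ in each part. This preserves admissibility and the fitted function. Every term of ${\rm Crit}$ except the constant $\rho$ is additive in $J$, so the total rises by at most $2\rho$.

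Let $\hat{\mathcal T}$ be the resulting tiling of $U$. Replacing it by $\mathcal T$ gives another tiling of $(0,1]$, so
$$\sum_{\hat{\mathcal T}}{\rm Crit}\le\sum_{\mathcal T}{\rm Crit}+2\rho.$$
Subtract $\|\tilde\beta_j-\bar\beta_j\|_U^2$ from both sides and apply Lemma 2:
$$\sum_{\hat{\mathcal T}}\Big\{\Big(1-\frac1K\Big)\mathcal R+\frac{3\rho}4\Big\}+K\rho\,{\rm len}(\hat{\mathcal T})\le\sum_{\mathcal T}\Big\{\Big(1+\frac1K\Big)\mathcal R+\frac{5\rho}4\Big\}+K\rho\,{\rm len}(\mathcal T)+2\rho.$$
Truncation preserves zeros and cannot increase the error. By Lemma 2 again, the quantity to be bounded is at most $(K+1)/(K-1)$ times the left side. ∎

Put $\kappa_m=\int_0^1(1-x^m)^2dx=2m^2/\{(m+1)(2m+1)\}$, and define
$$\varepsilon_{j|S}=\varepsilon_j+\sum_{i\notin S}c_i(\bar I)\varepsilon_i,\qquad\omega_J(f)^2=\int_J\ \sup_{s\in J,\ |s-t|\le1/D}|f(s)-f(t)|^2\,dt.$$

**Lemma 4.** *Let $m>1/2$ and $|J|\ge K/D$, and let $J^\circ$ be the union of the bins inside $J$. Let $W$ be the filter on $J^\circ$ with order $\lceil nm\rceil/n$ and bandwidth $h$. For every coordinate $i$, every $f\in L_2(J)$ and every $S\ni j$:*

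(a) $\|(1-W)\bar\beta_i\|_{J^\circ}\le(1+C/K)h^mQ_m(f;J)^{1/2}+\|\beta_i-f\|_J+2\omega_J(\beta_i)$;

(b) $n\,{\rm E}\|W\varepsilon_{j|S}\|_{J^\circ}^2\le(1+C/n)\,\kappa_m(\pi h)^{-1}\int_J[I_S(t)^{-1}]_{jj}\,dt+Cd_n$;

(c) $\omega_J(\beta_i)^2\le C\{n^{-1}+n^{-(m\wedge1)}Q_m(\beta_i;J)\}\log^2n$.

*Proof.* (a) The Fourier multipliers of $1-F$ are at most $|2\pi\nu h/|J^\circ||^m$. Hence $\|(1-W)g\|_{J^\circ}\le h^mQ_m(g;J^\circ)^{1/2}$ for every $g$. Let $\varphi:J^\circ\to J$ be the increasing affine bijection. Its slope $\varphi'$ lies in $[1,1+C/K]$, and $|\varphi(t)-t|\le1/D$. Consequently,
$$Q_m(f\circ\varphi;J^\circ)=(\varphi')^{2m-1}Q_m(f;J),\qquad\|\bar\beta_i-f\circ\varphi\|_{J^\circ}\le2\omega_J(\beta_i)+\|\beta_i-f\|_J.$$
The claim follows because $1-W$ is a contraction.

(b) We have $\varepsilon_{j|S}=\mathbf e_j^\top\bar I_S^{-1}(\bar I\varepsilon)_S$. Its coefficients on the $u_\ell$ are therefore uncorrelated, and their variances are the values of $[\bar I_S^{-1}]_{jj}/n$. By Cauchy–Schwarz within bins,
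$$n\,{\rm E}|\langle\varepsilon_{j|S},g\rangle|^2\le\int|g|^2[\bar I_S^{-1}]_{jj}.$$
Now use $\|Wx\|^2\le\|P_Ex\|^2+\|Fx\|^2$. The first term contributes at most $Cd_n$. For the second, $|\phi_\nu|^2=1/|J^\circ|$, and the squared Fourier weights sum to at most $1+(1+C/n)\kappa_m|J^\circ|/(\pi h)$. Convexity of $G\mapsto[G_S^{-1}]_{jj}$ gives $\int_{J^\circ}[\bar I_S^{-1}]_{jj}\le\int_J[I_S^{-1}]_{jj}$.

(c) By monotonicity of $Q_m$, assume $m\le1$. Write $\beta_i=P+g$ on $J$, where $\deg P\le d_n$, $\int_Jg=0$ and $|g|_{m,J}^2=Q:=Q_m(\beta_i;J)<\infty$. Applying the fundamental theorem of calculus to $f$ and to $f^2$ on $J\cap[t-1/D,t+1/D]$, and integrating over $t$, gives
$$\omega_J(f)\le CD^{-1}\|f'\|_J,\qquad\omega_J(f)^2\le C(\|f\|_J^2+D^{-1}\|f\|_J\|f'\|_J).\tag{12}$$

Let $g_0$ be the part of $g$ with frequencies $|2\pi\nu|/|J|\le D$. For $s\ge1$, let $g_s$ be the part with frequencies in $(2^{s-1}D,2^sD]$. By (12), $\omega_J(g_s)\le C2^{s(1/2-m)}D^{-m}Q^{1/2}$ for all $s\ge0$. Since $m>1/2$, the Fourier series converges uniformly and $\omega_J(g)\le CD^{-m}Q^{1/2}$.

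For $t_0\in J$, C4 gives $\|P-\beta_i(t_0)\|_J\le M|J|+|J|^mQ^{1/2}$. The $L_2$ Markov inequality states that $\|P'\|_J\le Cd_n^2|J|^{-1}\|P\|_J$ for polynomials of degree at most $d_n$. Apply it to $P-\beta_i(t_0)$, and use (12) and $|J|\ge1/D$. This gives $\omega_J(P)\le Cd_n^2(D^{-1}+D^{-m}Q^{1/2})$, which proves (c). ∎

**Proof of Theorem 1:**

Call $J_r$ *long* if $|J_r|\ge K/D$. Cover the bins that meet $U$ as follows.

- For a long $J_r$ with empty label, use the null candidate on $J_r^\circ$. It has $\mathcal R=0$.
- For any other long $J_r$, use the candidate $a_r$ with $J=H=J_r^\circ$ and $S=S_r$. Its filters $W,W'$ are those of Lemma 4 for $(m,h)$ and $(m',h')$.
- On each of the at most $CKk$ remaining bins, use a candidate with $J=H$ equal to that bin and $S=\{1,\dots,p\}$. Filters reproduce constants, so $\mathcal R\le C/n$. Also, $\|\bar\beta_j-\beta_j\|_{B_\ell}^2\le M^2/n$.

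Elementary minimization gives
$$\inf_{h>0}\Big\{h^{2m}Q+\frac{\kappa_mV}{\pi nh}\Big\}=\Psi_m(Q,V)^2.\tag{13}$$
Restricting $1/h$ to $\{1,\dots,n\}$ increases this value by at most $C/n$. Indeed, rounding $1/h$ up costs at most $V/n$, and capping it at $n$ costs at most $Ln^{-2m}$. Let $h$ be the restricted minimizer, and define $h'$ in the same way from $(m',Q',1)$.

For $i\notin S_r$, Lemma 4(a) and (c) give
$$\|(1-W')\bar\beta_i\|_{J_r^\circ}\le C\{n^{-m'/(2m'+1)}+n^{-(m'\wedge1)/2}\log n\}=o(\delta).$$
By Lemma 1, $\|(1-W')\tilde\beta_i\|_{J_r^\circ}\le C\delta\le K\delta$. Thus each $a_r$ is admissible, and the cover is a tiling.

In the rest of the proof, sums over $r$ refer to the candidates $a_r$. Lemma 3 and $\|\bar\beta_j-\beta_j\|_{J_r^\circ}\le\omega_{J_r}(\beta_j)$ yield
$$\|\hat\beta_j-\beta_j\|_U\le(1+C/K)\Big\{\sum_r\mathcal R(a_r)\Big\}^{1/2}+\Big\{\sum_r\omega_{J_r}(\beta_j)^2\Big\}^{1/2}+C\Big(\frac{k\log^3n}n\Big)^{1/2}.\tag{14}$$
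The quantity $\mathcal R(a_r)$ is the mean squared $L_2(J_r^\circ)$ norm of
$$\big\{(W-1)\bar\beta_j+W\varepsilon_{j|S_r}\big\}+W\sum_{i\notin S_r}c_i(\bar I)\,\Pi\big\{(1-W')\bar\beta_i-W'\varepsilon_i\big\}.$$
Apply Minkowski's inequality jointly over $r$, time and the sample. Then use Lemma 4 with $f$ equal to the relevant coefficient, noting that $\varepsilon_i=\varepsilon_{i|\{1,\dots,p\}}$. With $\varrho_n^2=(k/n+n^{-(m\wedge m')})\log^3n$, we obtain
$$\Big\{\sum_r\mathcal R(a_r)\Big\}^{1/2}\le(1+C/K)\Big(h^{2m}Q+\frac{\kappa_mV}{\pi nh}\Big)^{1/2}+C\Big(h'^{\,2m'}Q'+\frac{\kappa_{m'}}{\pi nh'}\Big)^{1/2}+C\varrho_n.\tag{15}$$
By Lemma 4(c), the middle term of (14) is at most $C\varrho_n$. Combining (13)–(15) completes the proof. ∎

**Proof of Theorem 2:**

*Upper bound.* We first note that, for fixed $f$ and $J$,
$$Q_{m,\lceil m\rceil}(f;J)<\infty\quad\Longrightarrow\quad Q_{m,d}(f;J)\to0\ \text{ as }d\to\infty.\tag{16}$$
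Indeed, $f$ is the sum of a polynomial, a trigonometric polynomial $g$, and a Fourier tail of arbitrarily small seminorm. Moreover, $Q_{m,d}(g;J)\le Q_{\lceil m\rceil,d}(g;J)\to0$ by (3) and the density of polynomials.

For each $j$ of order $m$, label $J_r$ by $S_r$ if $j\in\mathcal A_r$, and by the empty set otherwise. Let $m'$ be the smallest order above $m$, or $m+1$ if there is none. Write $Q^{(j)},Q'^{(j)},V^{(j)}$ for the quantities in Theorem 1.

An effect outside $S_r$ either vanishes on $J_r$ or has order at least $m'$, so $Q'^{(j)}$ is bounded on $\mathcal N(\eta)$. By (5) and (16), $\sum_jQ^{(j)}\le L_m+o(1)$ uniformly. Since $I$ is Lipschitz in $(\beta,\lambda_0)$ in the uniform norm, $\sum_jV^{(j)}\le V_m+C\eta$.

The last two terms in Theorem 1 are $o(n^{-m/(2m+1)})$, because $m'>m>1/2$. The complement of $\Omega_n$ contributes $O(n^{-2}\log^2n)$ to the risk. Summing over $j$ with Hölder's inequality gives
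$$\mathcal E_n(\hat\beta,\eta)\le\{1+o(1)\}\Psi_m(L_m,V_m+C\eta)^2.$$

*A submodel.* Fix $\epsilon\in(0,1)$ and a large integer $N_0$; constants may now depend on both. Put $d=\lceil m\rceil$ and
$$h^{2m+1}=\frac{mV_m}{\pi(m+1)(2m+1)(1-\epsilon)L_mn}.$$
For $1\le\nu<N_0-d$, choose successively a unit vector $\psi_\nu$ in the span of the first $\nu+d$ real trigonometric basis functions on $[0,1]$. Require that it be orthogonal to its predecessors and that its derivatives of orders $0,\dots,d-1$ vanish at 0. This is possible because there are only $\nu+d-1$ linear constraints. The frequencies of $\psi_\nu$ are at most $\pi(\nu+d)$, and its extension by zero has a square-integrable $d$th derivative.

In each $J_r$ with $S_r\ne\emptyset$, place as many adjacent cells of length $\pi N_0h$ as fit. Rescale $\psi_\nu$ to each cell $\alpha$, obtaining orthonormal functions $\psi_{\alpha\nu}$, and put $x_\nu=(\nu+d)/N_0$. For $f$ in the span of these functions on $J_r$ and for $\mu\le d$, Hölder's inequality gives $|f|_{\mu,J_r}\le\|f\|_2^{1-\mu/d}\|f^{(d)}\|_2^{\mu/d}$. Thus
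$$|\psi_{\alpha\nu}|_{m,J_r}\le(x_\nu/h)^m,\qquad|f|_{\mu,J_r}\le h^{-\mu}\|f\|_2.\tag{17}$$

For $\alpha\subset J_r$, put $G_{\alpha\nu}=\int\psi_{\alpha\nu}^2I^*_{S_r}$. Let ${\rm tr}_m$ sum the diagonal entries whose indices have order $m$. Averaging over cells with the bounded weight $\psi_\nu^2$ is uniformly bounded on $L_1$ and converges on continuous functions. It therefore converges in $L_1$ for $I^*$, and for each $\nu$,
$$\pi N_0h\sum_\alpha{\rm tr}_mG_{\alpha\nu}^{-1}\to V_m.\tag{18}$$

Choose a smooth compactly supported density with mean 0, variance 1 and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Let $y_{\alpha\nu}\in\mathbb R^{S_r}$ have coordinates drawn from this density, all independently, and set
$$\theta_{\alpha\nu}=\{(x_\nu^{-m}-1)/n\}^{1/2}G_{\alpha\nu}^{-1/2}y_{\alpha\nu},\qquad g=\sum_{\alpha,\nu}\theta_{\alpha\nu}\psi_{\alpha\nu},$$
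with zeros in the coordinates outside $S_r$. Writing $\bar z^*(t)$ for $\bar z(t)$ at the starred model, take
$$\beta=\beta^*+g,\qquad\lambda_0=\lambda_0^*\exp(-g^\top\bar z^*).$$

*The prior concentrates on $\mathcal N(\eta)$.* We have $\|g\|_\infty=O\{(nh)^{-1/2}\}=O(h^m)$, and $g$ has Lipschitz constant $O(h^{m-1})$. Its Hölder-$1/2$ constant is therefore $O(h^{m-1/2})\to0$. So C3, C4, the distance constraint and the zero constraints all hold. Effects of order above $m$ are not perturbed. For an order $\mu<m$, the left side of (5) is $O(h^{2(m-\mu)})\to0$ by (17).

It remains to control $X=\sum_{j:m_j=m}\sum_r|g_j|_{m,J_r}^2$. Independence, (17) and (18) give
$${\rm E}X\le\{1+o(1)\}\frac{V_m}{\pi nh^{2m+1}}\cdot\frac1{N_0}\sum_\nu x_\nu^m(1-x_\nu^m).$$
The Riemann sum tends to $m/\{(m+1)(2m+1)\}$ as $N_0\to\infty$. Hence $\limsup_n{\rm E}X<L_m$ for large $N_0$.

By (17), $X=y^\top Ay$ for a matrix $A$ of dimension $O(1/h)$ with $\|A\|=O(h^{-2m}/n)=O(h)$. For independent, centred and bounded coordinates, the Hanson–Wright inequality [21] states that
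$$\Pr(X-{\rm E}X>x)\le2\exp\{-c\min(x^2/\|A\|_{\rm HS}^2,\ x/\|A\|)\}.$$
The prior thus puts mass at most $2e^{-c/h}$ outside $\mathcal N(\eta)$. Estimators may be truncated to $[-M,M]$, so the minimax risk is at least the Bayes risk minus $Ce^{-c/h}$.

*The Bayes risk.* Reveal all parameters except $\theta_{\alpha\nu}$. The hazard is the starred hazard multiplied by $\exp\{g^\top(Z-\bar z^*)\}$. The likelihood is smooth, with bounded score $\int\psi_{\alpha\nu}(Z-\bar z^*)_{S_r}\,d\mathcal M$ per subject. Hazards and at-risk probabilities are within a factor $1+O(h^m)$ of their starred values. The information in the sample is therefore at most $(1+\epsilon)nG_{\alpha\nu}$. The information in the prior is at most $(1+\epsilon)n(x_\nu^{-m}-1)^{-1}G_{\alpha\nu}$.

The matrix van Trees inequality [22] bounds the Bayes mean squared error matrix from below by the inverse of the sum of the prior information and the averaged sample information. Here it gives the lower bound $(1-x_\nu^m)G_{\alpha\nu}^{-1}/\{(1+\epsilon)n\}$. Apply it to $\check\theta_{\alpha\nu}=\int(\check\beta-\beta^*)_{S_r}\psi_{\alpha\nu}$. By Bessel's inequality and (18), the Bayes risk is at least
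$$\frac{1+o(1)}{1+\epsilon}\cdot\frac{V_m}{\pi nh}\cdot\frac1{N_0}\sum_\nu(1-x_\nu^m).$$
This Riemann sum tends to $m/(m+1)$, and
$$\frac{mV_m}{\pi(m+1)nh}=\Psi_m\{(1-\epsilon)L_m,V_m\}^2.$$
Let $n\to\infty$, then $N_0\to\infty$, and then $\epsilon\downarrow0$. This proves the lower bound and, with the upper bound, the stated equality.

For integer $\mu$, using the derivative norm in (5) shrinks the class, by (3). It does not affect the prior argument, since $|g_i|_{\mu,J_r}=\|g_i^{(\mu)}\|_{J_r}$ for $\mu\le d$. ∎

**Proof of Theorem 3:**

Use the tiling from the proof of Theorem 1, with label $\{1,\dots,p\}$ on each Hölder interval, filter order $d+1$, and $1/h=\lceil n^{1/(2m+1)}\rceil$. Admissibility is automatic, so (14) holds.

Extend $\beta_j$ beyond $J_r$ by its degree-$d$ Taylor polynomials at the endpoints, which preserves (2). Convolve at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,d$ vanish. By Taylor's formula, the resulting $f$ satisfies $|f-\beta_j|\le Ch^m$ and $|f^{(d+1)}|\le Ch^{w-1}$ on $J_r$. Then (3) and Lemma 4(a) and (b) give
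$$\mathcal R(a_r)\le C\big[|J_r|\{h^{2m}+(nh)^{-1}\}+\omega_{J_r}(\beta_j)^2+d_n/n\big].$$

If $d=0$, then $\omega_{J_r}(\beta_j)^2\le L^2|J_r|D^{-2m}\le L^2|J_r|h^{2m}$. If $d\ge1$, then $Q_d(\beta_j;J_r)\le L^2$ by (3), and Lemma 4(c) gives $\omega_{J_r}(\beta_j)^2\le C\log^2n/n$. Summing over $r$ in (14) proves the theorem. ∎

**Proof of Theorem 4:**

The first bound is Theorem 3 with $\sigma=0$ and $k=1$. For the second, apply Lemma 3 to the union of the bins inside $U$, tiled by one null candidate. The right side is at most $C\rho$, so
$$|\{t\in U:\hat\beta_j(t)\ne0\}|\le C/K+2/D.$$

For $\beta_j\in\mathbb H$, the zero set is a finite union of intervals and points. Hence $|\{\beta_j=0,\ \hat\beta_j\ne0\}|\to0$ in probability. In the other direction, for every $x>0$,
$$|\{\beta_j\ne0,\ \hat\beta_j=0\}|\le|\{0<|\beta_j|<x\}|+x^{-2}\|\hat\beta_j-\beta_j\|_2^2.$$
Let $n\to\infty$, using Theorem 3, and then let $x\downarrow0$. ∎
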